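\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\x}{\mathbf x}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}

\title[Undecidability of the optimal control of the GM model]{The optimal control of the stochastic matching model on general graphs is undecidable: the case of the discounted cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic matching model with single IID arrivals, linear holding costs and discounting. On the `N-graph', a threshold policy is known to be optimal. We prove that on arbitrary graphs the exact problem is unsolvable: no algorithm, given the rational data of a model and a buffer of three items, returns an optimal match. This holds for connected, stable models in which every class has a positive arrival rate. The discount factor is then part of the input; it can be fixed in advance if two connected components are allowed. The proof shows that the Bellman equation can simulate any Turing machine. It also yields one fixed model in which finding an optimal match from queue lengths written in binary is EXPTIME-hard. If one class is allowed to have no arrivals, it yields one fixed model that has no computable optimal decision rule.
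\end{abstract}

\maketitle

\section{Introduction}

In the general stochastic matching (GM) model of Mairesse and Moyal \cite{MM16}, items arrive one at a time, and their classes are drawn independently among the nodes of a finite graph $G$. Two items of adjacent classes may be matched, in which case both depart. The other items wait in a buffer, at a cost per unit of time that depends on their class. A controller chooses which pairs to match, and when.

Most of what is known about this control problem is asymptotic. Policies that are asymptotically optimal for matching rewards or for holding costs are given in \cite{NS19} and \cite{GW14}. Policies with bounded regret in heavy traffic are constructed in \cite{BM14} for bipartite models, and recently in \cite{NBM26} for general graphs. Exact results need special structure, such as the Monge-type conditions of \cite{HZ22}. For pairwise arrivals, Cadas, Doncel and Bu\v{s}i\'c \cite{CDB22} showed that a threshold policy is optimal on the path with four nodes, or `N-graph'. Jean and Moyal \cite{JM24} proved the corresponding result for the GM model and the discounted cost, under an ordering assumption on the costs. This raises the question of how far dynamic programming can go. Can the optimal policy be described, or at least computed, on every graph?

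Hardness results exist for related models. Approximating the optimal online bipartite matching over a finite horizon is PSPACE-hard for a fixed order of arrival \cite{PPSW24}, and APX-hard for IID arrivals \cite{TY26}. Approximating the optimal throughput of matching queues is NP-hard if items are impatient, whereas this problem is polynomial if they are patient \cite{YV26}. The optimal control of closed queueing networks is EXPTIME-complete \cite{PT99}. Finally, the stability of a \emph{given} scheduling policy in a queueing network is undecidable \cite{Gam02,GK09}.

We show here that the answer to the question above is negative, in the very setting of \cite{JM24}: simple graph, patient items, single IID arrivals and linear costs.
\begin{itemize}
\item No algorithm finds an optimal match from the data of the model, even if the model is connected and stable, all arrival rates are positive, and the buffer holds three items (Theorem \ref{thm:main}).
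\item Within the same class of models, the optimal decisions on a slice of the state space can reproduce the space-time diagram of any Turing machine (Theorem \ref{thm:univ}). So there is one model in which finding them, from queue lengths in binary, is EXPTIME-hard (Corollary \ref{cor:exp}).
\item If one class has arrival rate zero, there is one model with no computable optimal decision rule (Theorem \ref{thm:fixed}).
\end{itemize}
To our knowledge, these are the first undecidability results for the GM model. They concern exact optimality for the discounted cost, on large non-bipartite graphs. They do not imply the inapproximability results quoted above.

The reductions of \cite{Gam02,GK09} make the queue lengths follow the run of a counter machine. This route is not open to us. The controller can only remove pairs, any sequence of arrivals may occur, and we do not get to choose the policy. Our computation takes place in the value function instead. The difference of value between two mirror-image buffers acts as a signal, and the choice between two equally costly partners acts as a logical gate.

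Several ingredients come from elsewhere. Storing a bit in the choice of the item left unmatched is a device of \cite{PPSW24,TY26}. Our gate has the incidence pattern of the parity gadget of \cite{CFI92}, and computes the `sign-min' operation of iterative decoding \cite{HOP96}. Computing with sums and saturations is classical \cite{SS95}. As in \cite{CDB22,JM24}, we begin by exhibiting a set of functions that is stable under the Bellman operator.

The paper is organized as follows. Section \ref{sec:prelim} defines the model. Section \ref{sec:opt} introduces the dynamic programming problem and states the results, which are proved in Section \ref{sec:proof}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $\N$ and $\N^*$ for the non-negative and the positive integers, $\e_i$ for the vectors of a canonical basis, and $|\x|$ for the sum of the coordinates of $\x$. Vectors are ordered coordinatewise. The signs $\pm$ are identified with $\pm1$. For real numbers $u,u'$ we set $u^\pm=\max(\pm u,0)$ and
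\[u\boxplus u'=\operatorname{sgn}(uu')\min(|u|,|u'|).\]
This operation is positively homogeneous, and it is odd and $1$-Lipschitz in each variable. For $h\ge0$, $u\boxplus h$ is the projection of $u$ on $[-h,h]$. Moreover,
\begin{equation}\label{eq:box}
|u+\pi u'|=\max(|u|,|u'|)+\pi\,(u\boxplus u'),\qquad \pi=\pm1 .
\end{equation}

\subsection{The general stochastic matching model}
A \emph{model} $(G,\mu,c,\gamma)$ consists of a finite simple graph $G=(V,E)$, a probability $\mu$ on $V$, a linear cost $c(\x)=\sum_ic_ix_i$ with $c_i\geq 0$, and a discount factor $\gamma\in(0,1)$. Adjacent classes are \emph{compatible}, and $E(i)$ is the set of neighbors of $i$.

A \emph{state} $\x\in\N^V$ counts the items of each class in the buffer. We identify the edge $\{i,j\}$ with $\e_i+\e_j$. The set $\mathbf M_\x$ of \emph{matchings} of $\x$ consists of the sums of edges $\m$ (possibly $0$) such that $\m\le\x$. A policy chooses $\m_n\in\mathbf M_{X_n}$ at each time $n$ as a function of the past, and
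\[X_{n+1}=X_n-\m_n+A_{n+1},\]
where the $A_n$ are IID and equal $\e_i$ with probability $\mu(i)$. A state is \emph{quiet} if it contains no compatible pair. A policy is \emph{greedy} if $X_n-\m_n$ is always quiet.

\begin{definition}
A model is \emph{regular} if its data are rational, $G$ is connected, and for all $i\in V$,
\[\mu(i)>0,\qquad 1\le c_i\le5,\qquad \mu(E(i))>1/2 .\]
\end{definition}

By the last condition, the number of items has a uniformly negative drift in non-empty quiet states. So a regular model is stable under every greedy policy.

\section{Optimization on a general graph}\label{sec:opt}

\subsection{Dynamic programming}
Let $v(\x)$ be the infimum over all policies of $\sum_{n\ge0}\gamma^n\mathbb E_\x[c(X_n)]$. It is standard \cite[Section 6.10]{Put94} that
\[v(\x)=c(\x)+\gamma\min_{\m\in\mathbf M_\x}\mathbb E[v(\x-\m+A_1)],\]
and that a policy is optimal if and only if it almost surely uses only matchings that attain this minimum. We call such matchings \emph{optimal}.

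We will work with the value after the decision, $W(\x)=\mathbb E[v(\x+A_1)]-\mathbb E[c(A_1)]/(1-\gamma)$. Call $w(i)=\gamma\mu(i)$ the \emph{weight} of class $i$, and set
\[\underline F(\x)=\min_{\m\in\mathbf M_\x}F(\x-\m),\qquad LF(\x)=c(\x)+\sum_{i\in V}w(i)\,\underline F(\x+\e_i).\]
Then $W=LW$, and $\m$ is optimal in $\x$ if and only if it minimizes $W(\x-\m)$. Also,
\[|L^nF(\x)-W(\x)|\le\gamma^n\max_{|\x'|\le|\x|+n}|F(\x')-W(\x')|.\]
Hence $L^nF\to W$ pointwise for any $F$ of at most linear growth. For rational data, $W(\x)$ can thus be computed to any precision, and non-optimality of a matching is a recursively enumerable (r.e.) property.

\subsection{Lattice recursions}

\begin{definition}
A \emph{lattice recursion} of dimension $d$ is given by a finite alphabet $\Sigma$, a symbol $\#\notin\Sigma$ and a map $\Phi:(\Sigma\cup\{\#\})^d\to\Sigma$. Its \emph{solution} $\varphi:\N^d\to\Sigma$ is defined by
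\[\varphi(z)=\Phi\big(\varphi(z-\e_1),\dots,\varphi(z-\e_d)\big),\]
with $\varphi=\#$ outside $\N^d$.
\end{definition}

Our Turing machines are deterministic, with one tape indexed by $\mathbb Z$ and the head initially on cell $0$. The input $k\in\N$ is a single mark on cell $k$. A machine that has accepted or rejected keeps its configuration forever. The following encoding is standard.

\begin{lemma}\label{lem:TM}
From a Turing machine one can compute a lattice recursion of dimension $3$ and disjoint sets $\Sigma_+,\Sigma_-\subset\Sigma$ with the following property. We have $\varphi(z)\in\Sigma_+$ (resp.\ $\Sigma_-$) if and only if $z=(n+i,n-i,k)$ for integers $n,i,k$ such that, on input $k$ and at time $n$, the head is on cell $i$ in the accepting (resp.\ rejecting) state.
\end{lemma}

\begin{proof}
Symbols have two tracks. On the first track, the origin carries $\mathsf A$. Another site $z$ carries $\mathsf B$ if $z-\e_1$ carries $\mathsf A$, $\mathsf C$ if $z-\e_1$ carries $\mathsf B$, and $\mathsf A$ if $z-\e_3$ carries $\mathsf C$. So $\mathsf A$ appears exactly at the sites $(2k,0,k)$.

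On the second track, the site $(n+i,n-i,k)$ holds the content of cell $i$ at time $n$, including the state if the head is there. A site $z$ with $z_1+z_2$ odd holds the pair of the contents of $z-\e_1$ and $z-\e_2$. The symbol $\#$ is read as blank. For $n\ge1$, the site $(n+i,n-i,k)$ thus sees the cells $i-1,i,i+1$ at time $n-1$, and can apply the transition rule. The sites $(0,0,k)$ are recognized by their first two predecessors being $\#$, and receive the head. The mark is written where the first track carries $\mathsf A$, that is, on cell $k$ at time $k$. The head cannot reach that cell earlier.
\end{proof}

\subsection{Main results}
A \emph{fork} is a pair of edges $\ell^+,\ell^-$ that share a node and whose other two ends are not compatible. We denote by $\x^\star$ the state made of one item of each of these three classes. In a regular model started empty, every policy meets $\x^\star$ at the third arrival with positive probability.

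\begin{theorem}\label{thm:main}
From a Turing machine $\mathcal T$ one can compute a regular model with a fork, such that the set of optimal matchings in $\x^\star$ is
\[\begin{cases}
\{\ell^+\}&\text{if $\mathcal T$ accepts on the blank tape},\\
\{\ell^-\}&\text{if it rejects},\\
\{\ell^+,\ell^-\}&\text{if it does not halt}.
\end{cases}\]
Hence, for regular models and states of three items, deciding whether a matching is optimal is co-r.e.-complete, and no algorithm returns an optimal matching.
\end{theorem}

The next result shows how far the switching sets can be from thresholds.

\begin{theorem}\label{thm:univ}
Let $\varphi$ be the solution of a lattice recursion of dimension $d$, and let $\Sigma_+\subset\Sigma$. There is a regular model with a fork and classes $K_0,\dots,K_d$ such that, for all $z\in\N^d$, the unique optimal matching in the state
\[\x^\star+|z|\,\e_{K_0}+z_1\e_{K_1}+\dots+z_d\e_{K_d}\]
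is $\ell^+$ if $\varphi(z)\in\Sigma_+$, and $\ell^-$ otherwise.
\end{theorem}

\begin{corollary}\label{cor:exp}
There is a fixed regular model in which finding an optimal matching, given the state in binary, is EXPTIME-hard. In particular, none of its optimal decision rules can be evaluated in polynomial time.
\end{corollary}

\begin{theorem}\label{thm:fixed}
Let $\mathcal A_+,\mathcal A_-\subset\N$ be disjoint r.e.\ sets. There is a model with a fork, which is regular except that one class $K$ has $\mu(K)=0$, with the following property. The set of optimal matchings in $\x^\star+k\e_K$ is $\{\ell^+\}$ if $k\in \mathcal A_+$, $\{\ell^-\}$ if $k\in \mathcal A_-$, and $\{\ell^+,\ell^-\}$ otherwise. In particular, there is one such model in which no computable decision rule is optimal in all states.
\end{theorem}

\begin{remark}\label{rem:gamma}\rm
The discount factor $\gamma$ of our models is small, and can be taken as small as we wish. Any rational discount factor $\gamma'\in(0,1)$ can be prescribed, at the price of a second connected component.

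Indeed, take $\gamma<\gamma'$ and write $\gamma'=\omega+(1-\omega)\gamma$. Multiply all weights by $1-\omega$, and add a disjoint triangle with unit costs and weights $\omega/3$. The new function $W$ is a sum over the two components. The summand $\widetilde W$ of the original component is the solution of linear growth of
\[\widetilde W(\x)=c(\x)+\omega\,\underline{\widetilde W}(\x)+(1-\omega)\sum_iw(i)\,\underline{\widetilde W}(\x+\e_i).\]
Every $\m$ that minimizes $W(\x-\m)$ also minimizes $\underline W(\x-\m)$. It follows that $\widetilde W=W+\frac{\omega}{1-\omega}\underline W$, and that the optimal matchings are unchanged.
\end{remark}

\begin{remark}\rm
We leave open whether Theorem \ref{thm:fixed} holds with all arrival rates positive, and whether analogous results hold on bipartite graphs or for the average cost.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

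We first attach a model to any `circuit' (Section \ref{sec:circ}), and determine its optimal decisions up to one kind of tie (Section \ref{sec:cons}). The Bellman equation then gives an exact equation for the signals carried by the wires (Section \ref{sec:sig}), which we estimate in Section \ref{sec:est}. The last two subsections design the circuits.

\subsection{Circuits and their compatibility graphs}\label{sec:circ}
Fix $d\ge1$. For a small rational $\gamma>0$, set
\[\eps=\gamma^2,\qquad \kappa=8\eps^4\gamma^2,\qquad \rho=\eps^2\kappa^4,\qquad\theta=\gamma^{-7/4}.\]

\begin{definition}
A \emph{circuit} is a finite set of \emph{wires} and a finite family of \emph{gates}. A gate $g=(o;p,q)$ consists of three distinct wires, its \emph{output} $o$ and its \emph{inputs} $p,q$. Repeated gates and cycles are allowed. Each wire $p$ is of one of three kinds:
\begin{itemize}
\item a \emph{plain} wire;
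\item a \emph{drain}, with a set $I_p=\{i\}\subset\{0,\dots,d\}$; we then put $\delta_p=\eps$ and $\nu_p=0$;
\item a \emph{source}, with a set $I_p$ equal to $\{0\}$ or $\{1,\dots,d\}$ and a rational \emph{amplitude} $\nu_p$; we then put $\delta_p=\rho$. A source is the output of no gate, and an input of exactly one.
\end{itemize}
\end{definition}

Choose a rational $\eta>0$ such that $\eta|\nu_p|\le1/2$ for all sources $p$. The model of the circuit has the following classes, where $\sigma,\tau\in\{+,-\}$.
\begin{center}
\begin{tabular}{lll}
\hline
class & weight & cost\\
\hline
$U_1,U_2$ & half of the remainder each & $1$\\
\emph{counters} $K_i$, $0\le i\le d$ & $w(K_0)=\eps=\sum_{i\ge1}w(K_i)$ & $1+i/(d+1)$\\
$p^\sigma$, for each wire $p$ & $\eps$ & $3$\\
$\hat p^\sigma$, for each drain or source $p$ & $\delta_p$ & $4-\sigma\eta\nu_p$\\
$g^{\sigma,\tau}$, for each gate $g$ & $\eps$ & $4$\\
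\hline
\end{tabular}
\end{center}
The weights add up to $\gamma$. We take $w(K_i)=\eps/d$ for $i\ge1$, except in the proof of Theorem \ref{thm:fixed}. Until Section \ref{sec:end}, we only use that these $d$ weights are non-negative with sum $\eps$.

Any two distinct classes are compatible, \emph{except} for the following pairs:
\begin{enumerate}
\item a counter, with another counter, a class $p^\sigma$ or a class $g^{\sigma,\tau}$;
\item $\hat p^\sigma$, with $p^\sigma$ or with a counter $K_i$, $i\notin I_p$;
\item $g^{\sigma,\tau}$, with $g^{-\sigma,-\tau}$, $p^\sigma$, $q^\tau$ or $o^{\sigma\tau}$, where $g=(o;p,q)$.
\end{enumerate}
In particular $U_1$ and $U_2$ are compatible with all other classes. So the model is regular if $\gamma$ is small and all weights are positive. We write $y=(y_0,\dots,y_d)$ for the numbers of counter items in a state, and identify $y$ with the state made of these items.

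From now on $\gamma$ is assumed to be small enough. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$. They are \emph{uniform in the state}, and stand for explicit bounds that depend only on $d$ and on the numbers of wires and gates. A suitable $\gamma$ can therefore be computed. The amplitudes may depend on $\gamma$.

\subsection{Value function property conservation}\label{sec:cons}
Fix a gate $g=(o;p,q)$ and signs $\sigma,\tau$. Let $\xi$ be a state made of counter items and $o^{\sigma\tau}$-items. Write $(k,l,\xi)$ for the quiet state obtained by adding to it $k$ items $g^{\sigma,\tau}$ and $l$ items $g^{-\sigma,-\tau}$. The classes fall into five groups:
\begin{itemize}
\item the two gate classes themselves;
\item $p^{-\sigma}$ and $q^{-\tau}$, which are compatible with the first gate class only;
\item $p^{\sigma}$ and $q^{\tau}$, which are compatible with the second only;
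\item the \emph{neutral} classes $o^{\sigma\tau},K_0,\dots,K_d$, of total weight $3\eps$, which are compatible with neither;
\item all other classes, called \emph{free}, of total weight $\alpha=\gamma-9\eps$, which are compatible with both.
\end{itemize}

\begin{proposition}\label{prop:policy}
Suppose that an item arrives in a quiet state and is compatible with some stored item. Then every optimal matching pairs it with a compatible item of maximal cost. If the state is $(k,l,\xi)$ with $k>l$ and the arrival is free, it is paired with a $g^{\sigma,\tau}$-item.
\end{proposition}

\begin{proof}
Let $\lambda\in(0,1)$ solve
\begin{equation}\label{eq:lambda}
(\gamma-3\eps)+\eps\lambda+2\eps/\lambda=1 .
\end{equation}
Then $2\eps/\lambda\ge1-\gamma$, so $\lambda\le3\eps$. Put $\psi_n=\frac12-9\cdot20^{-n}$, so that $\psi_0<-8$ and $\psi_n>0$ for $n\ge1$. For a function $F$ and $k,l\ge1$, let
\[D_F(k,l,\xi)=F(k,l-1,\xi)-F(k-1,l,\xi).\]
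Let $\mathscr V$ be the set of functions $F$ on $\N^V$ such that
\begin{enumerate}
\item[(a)] $|F(\x+\e_i)-F(\x)-c_i|\le5\gamma$ for all $\x$ and $i$;
\item[(b)] $|D_F(k,l,\xi)|\le8\lambda^{\min(k,l)}$;
\item[(c)] $D_F(k,l,\xi)\ge\psi_{k-l}\lambda^l$ if $k>l$.
\end{enumerate}
Here (b) and (c) are required for all $g,\sigma,\tau,\xi$. Exchanging the two gate classes, (c) gives $D_F(k,l,\xi)<0$ for $k<l$.

After an arrival in a quiet state, at most one pair can be matched. Distinct costs of classes that can be stored together differ by at least $1/(d+1)$. So by (a) and (c), the matchings that minimize any $F\in\mathscr V$ are as in the statement. It thus suffices to prove that $W\in\mathscr V$.

The set $\mathscr V$ is closed under pointwise limits. It contains the function
\[c(\x)+\sum_{\{i,i'\}}\frac{\lambda^{1+\min(x_i,x_{i'})}}{1-\lambda},\]
where the sum runs over the pairs $\{g^{\sigma,\tau},g^{-\sigma,-\tau}\}$. Indeed, for this function $D_F$ equals $\lambda^l$ if $k>l$, and $0$ if $k=l$. It remains to show that $F\in\mathscr V$ implies $LF\in\mathscr V$.

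\emph{Property} (a). Adding an item changes $F$ by at most $5$, and we claim that the same holds for $\underline F$. A matching of $\x$ is one of $\x+\e_i$. Conversely, a matching of $\x+\e_i$ is one of $\x$ after deleting at most one edge at $i$. In both cases the two residual states differ by one item, which proves the claim. As the weights add up to $\gamma$, (a) holds for $LF$.

\emph{Properties} (b) \emph{and} (c). Write $D=D_F$, and omit $\xi$ when it is unchanged. Going through the five groups of classes, we get
\begin{align*}
D_{LF}(k,l)={}&\eps D(k+1,l)+\eps D(k,l+1)+2\eps D(k-1,l)+2\eps D(k,l-1)\\
&+\sum_{i\text{ neutral}}w(i)D(k,l,\xi+\e_i)+\alpha\big(D(k-1,l)^+-D(k,l-1)^-\big),
\end{align*}
with the following convention on the boundary. If $l=1$, an arrival of class $p^\sigma$ or $q^\tau$ turns $(k-1,1,\xi)$ into $(k-1,0,\xi)$. In $(k,0,\xi)$, it is either stored or matched with an $o^{\sigma\tau}$-item. By (a), the resulting difference is within $10\gamma$ of $4+3$ or of $4-3$. So $D(k,0)$ stands for a number in $[\frac12,8]$. Likewise, $D(0,l)$ stands for a number in $[-8,-\frac12]$.

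Let $k>l$, so that $D(k,l-1)^-=0$. By \eqref{eq:lambda}, $\lambda^{-l}D_{LF}(k,l)$ is a convex combination of numbers of the form $\lambda^{-\min(k',l')}D(k',l',\xi')$, or of their positive parts. This gives (b). The term of index $(k,l-1)$ has a coefficient at least $1-\gamma$ and is at least $\psi_{k-l+1}$. All other terms are at least $\psi_{k-l-1}$. Since $(1-\gamma)/20+20\gamma\le1$, (c) follows.

Let $k=l$. The free term vanishes. The numbers $D(l+1,l)$ and $D(l,l+1)$ have opposite signs, and so do $D(l,l-1)$ and $D(l-1,l)$. Hence
\[|D_{LF}(l,l)|\le8\lambda^l(\eps+2\eps/\lambda+3\eps)\le8\lambda^l.\qedhere\]
\end{proof}

After an arrival in a quiet state, the only decision left open is thus that of a free arrival in a state $(k,k,\xi)$ with $k\ge1$.

\subsection{The equation of the signals}\label{sec:sig}
The \emph{signal} of a wire $p$ is the function on $\N^*\times\N^{d+1}$ defined by
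\[f_p(j,y)=\tfrac12\big(W(j\e_{p^-}+y)-W(j\e_{p^+}+y)\big).\]
We put $f_p(0,y)=0$. For such functions we use the seminorms
\[\|f\|_y=\sup_{j\ge1,\ y'\ge y}\theta^{1-j}|f(j,y')|,\]
which are non-increasing in $y$. By property (a), $|f_p(j,y)|\le5\gamma j$, so $\|f_p\|_y<\infty$.

\subsubsection*{Inside a gate}
Fix $g=(o;p,q)$. A \emph{shape} is a tuple $\mathsf s=(k,l,*,j,y)$ with $k\ge l\ge0$, $j\ge0$ and $*\in\{o,p,q\}$. The entry $*$ is ignored if $j=0$, and must be $o$ if $j,l\ge1$. Given a \emph{label} $(\sigma,\tau)$, let $[\mathsf s,\sigma,\tau]$ be the state made of
\begin{itemize}
\item $k$ items $g^{\sigma,\tau}$ and $l$ items $g^{-\sigma,-\tau}$;
\item $j$ items of class $o^{\sigma\tau}$, $p^\sigma$ or $q^\tau$, according to $*$;
\item the counter items $y$.
\end{itemize}
All quiet states that contain an item of the gate $g$ have this form. A shape is \emph{terminal} if $k=0$, and \emph{balanced} if $k=l\ge1$.

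By Proposition \ref{prop:policy}, arrivals act on a non-terminal shape as follows.
\begin{itemize}
\item $g^{\sigma,\tau}$ and the counters are stored.
\item $g^{-\sigma,-\tau}$ removes an item $p^\sigma$ or $q^\tau$ if there is one, and is stored otherwise.
\item $p^{-\sigma}$, $q^{-\tau}$ and the free classes decrease $k$ by one.
\item If $l\ge1$, then $p^\sigma$ and $q^\tau$ decrease $l$ by one, and $o^{\sigma\tau}$ is stored.
\item If $l=0$, each of $o^{\sigma\tau},p^\sigma,q^\tau$ removes an item of one of the other two classes if there is one, and is stored otherwise.
\end{itemize}
If the result has $l>k$, we exchange $k$ and $l$ and negate the label. This can happen only from a balanced shape. From a balanced shape $\mathsf b=(k,k,o,j,y)$, a free arrival leads to the shape $\mathsf b^-=(k,k-1,o,j,y)$, and the controller chooses between the labels $\pm(\sigma,\tau)$.

Thus the transitions between shapes and their weights depend neither on the label, nor on the gate, nor on the controller's choices. They are also symmetric in $p$ and $q$. We write $Q(\mathsf s,\mathsf s')$ for the total weight of the transitions from $\mathsf s$ to $\mathsf s'$. The weight of a path is the product of the weights of its steps. Paths stop at terminal shapes.

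Expand $W$ in the label:
\[W[\mathsf s,\sigma,\tau]=W_\emptyset(\mathsf s)-\sigma W_p(\mathsf s)-\tau W_q(\mathsf s)-\sigma\tau W_o(\mathsf s).\]
At a terminal shape, $W_*=f_*(j,y)$, and the other two of $W_o,W_p,W_q$ vanish. The cost of $[\mathsf s,\sigma,\tau]$ does not depend on the label. So at a non-terminal shape that is not balanced, the equation $W=LW$ gives
\begin{equation}\label{eq:harm}
W_p=QW_p,\qquad W_q=QW_q,\qquad W_o=QW_o .
\end{equation}
At a balanced shape $\mathsf b$, opposite labels describe the same state, so $W_p(\mathsf b)=W_q(\mathsf b)=0$. A free arrival there has the value
\[W_\emptyset(\mathsf b^-)-\sigma\tau W_o(\mathsf b^-)-|W_p(\mathsf b^-)+\sigma\tau W_q(\mathsf b^-)|.\]
Negating the label preserves $\sigma\tau$, so by \eqref{eq:box},
\begin{equation}\label{eq:bal}
W_o(\mathsf b)=QW_o(\mathsf b)+\alpha\,\big(W_p(\mathsf b^-)\boxplus W_q(\mathsf b^-)\big).
\end{equation}

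We now iterate \eqref{eq:harm} and \eqref{eq:bal}. The remainders tend to $0$, because $W$ has linear growth and the paths of length $n$ have total weight at most $\gamma^n$. First, $W_p(\mathsf s)$ is the weighted sum of $f_p(j,y)$ over the paths from $\mathsf s$ to a terminal shape $(0,0,p,j,y)$ that avoid balanced shapes. It involves no other signal, and the same holds for $W_q$. In particular, by the symmetry between $p$ and $q$,
\begin{equation}\label{eq:Lambda}
W_p(\mathsf b^-)=\Lambda_{\mathsf b}f_p,\qquad W_q(\mathsf b^-)=\Lambda_{\mathsf b}f_q,
\end{equation}
for one and the same non-negative measure $\Lambda_{\mathsf b}$ on $\N^*\times\N^{d+1}$.

Second, $W_o(\mathsf s)$ is the weighted sum of $f_o(j,y)$ over all paths from $\mathsf s$ to a terminal shape $(0,0,o,j,y)$, plus
\[\alpha\sum_{\mathsf b}\sum_{n\ge0}Q^n(\mathsf s,\mathsf b)\,(\Lambda_{\mathsf b}f_p\boxplus\Lambda_{\mathsf b}f_q).\]
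Accordingly, we put $\Gamma(j,y;\mathsf b)=2\eps\alpha\sum_nQ^n\big((1,0,o,j,y),\mathsf b\big)$ and define the \emph{gate operator}
\begin{equation}\label{eq:B}
B[f,f'](j,y)=\sum_{\mathsf b\text{ balanced}}\Gamma(j,y;\mathsf b)\,\big(\Lambda_{\mathsf b}f\boxplus\Lambda_{\mathsf b}f'\big).
\end{equation}
It is the same for all gates.

\subsubsection*{Along a wire}
For a drain or a source $p$, let $n_p(y)=\sum_{i\in I_p}y_i$. If $n_p(y)\ge1$, let $\mathcal D_pf(j,y)=\delta_pf(j,y-\e_i)$, where $i$ is the largest element of $I_p$ with $y_i\ge1$. Otherwise, let $\mathcal D_pf(j,y)=0$.

\begin{proposition}\label{prop:signal}
After multiplying all signals by a common positive constant, we have for each wire $p$,
\begin{equation}\label{eq:signal}
f_p=\K_pf_p+\mathcal D_pf_p+\nu_p\mathbf 1_{\{n_p=0\}}+u_p,\qquad u_p=\sum_{g=(p;q,q')}B[f_q,f_{q'}].
\end{equation}
The second and third terms are absent if $p$ is plain. The kernel $\K_p$ is non-negative, and:
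\begin{enumerate}
\item[(i)] its mass is at most $\gamma$, it changes $y$ only by arrivals of counters, and $\|\K_pf\|_y=o(\|f\|_y)$;
\item[(ii)] $\K_p(j,y;j+1,y)\ge\eps$, $\K_p(j+1,y;j,y)\ge\gamma/2$, and $\K_p(j,y;j,y+\e_i)\ge w(K_i)$;
\item[(iii)] for plain $p$, it depends only on the number of gates of which $p$ is the output and the number of which it is an input.
\end{enumerate}
\end{proposition}

We call $u_p$ the \emph{feed} of $p$.

\begin{proof}
Write $W=LW$ at $j\e_{p^\sigma}+y$, and take the coefficient of $-\sigma$. Arrivals of class $p^\sigma$ or $K_i$ are stored. Arrivals compatible with $p^\sigma$, which include $U_1$ and $U_2$, decrease $j$ by one. We put these terms in $\K_p$, which gives (ii).

Each gate in which $p$ plays a role $*$ has two classes that are not compatible with $p^\sigma$. Together they contribute $2\eps W_*(1,0,*,j,y)$. By the above, this is a non-negative kernel applied to $f_p$, plus a term $B[f_q,f_{q'}]$ when $p$ is the output. We add this kernel to $\K_p$. This gives (iii).

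There remains the class $\hat p^\sigma$. If $n_p(y)\ge1$, it removes the most costly counter item available to it, which gives $\mathcal D_pf_p$. Otherwise it is stored. As long as items $\hat p^\sigma$ are present, arrivals of class $\hat p^\sigma$, $p^\sigma$ or $K_i$ with $i\notin I_p$ are stored, and any other arrival removes an item $\hat p^\sigma$. The law of this excursion does not depend on $\sigma$. Its end point contributes one more non-negative kernel, which we add to $\K_p$. Its holding costs contribute $\delta_p\eta\beta\nu_p$, where $\beta\ge1$ is the expected discounted sum of the numbers of items $\hat p^\sigma$ during the excursion. The number $\beta$ is the same for all sources and all $(j,y)$, and $\nu_p=0$ for drains. As $B$ is positively homogeneous, dividing all signals by $\rho\eta\beta$ yields \eqref{eq:signal}.

Finally, $\K_p$ is a sum over paths made of a first arrival, possibly followed by an excursion, and the excursions from a given state have total weight at most $1$. No counter item is removed along these paths. At each step $j$ grows by at most one, and the arrivals that make it grow weigh at most $3\eps$. So
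\[\sum_{j',y'}\K_p(j,y;j',y')\,\theta^{j'-j}\le\sum_{n\ge1}(\gamma+3\eps\theta)^n=o(1),\]
which completes the proof of (i).
\end{proof}

\subsection{Estimates}\label{sec:est}
The first lemma says that all sources carry the same function, which decays almost exactly at rate $\rho$.

\begin{lemma}[Sources]\label{lem:source}
There is a positive function $r$ on $\N^*\times\N$ such that $f_p(j,y)=\nu_p\,r(j,n_p(y))$ for every source $p$. With $r_n=r(1,n)$, we have
\[r_{n+1}=(1+o(1))\rho\,r_n\qquad\text{and}\qquad\|f_p\|_y=|\nu_p|\,r_{n_p(y)}.\]
\end{lemma}

\begin{proof}
The counters enter $\K_p$ only through the test $n_p=0$ and through their arrivals. These weigh $\eps$ inside $I_p$ and $\eps$ outside. So, on functions of $(j,n_p(y))$, all sources have the same kernel $\K$. It does not decrease $n$, and it is translation invariant in $n$ for $n\ge1$. Let $r\ge0$ be the bounded solution of
\[r(j,n)=\K r(j,n)+\rho\,r(j,n-1)\mathbf 1_{\{n\ge1\}}+\mathbf 1_{\{n=0\}}.\]
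Since $\K_p+\mathcal D_p$ is a contraction for $\|\cdot\|_0$, we have $f_p=\nu_p\,r(j,n_p)$.

We have $r\le2$ and $r(j,0)\ge1$. The numbers $s_n=\sup_{j\geq 1,\,n'\ge n}r(j,n')$ satisfy $s_n\le\gamma s_n+\rho s_{n-1}$ for $n\geq 1$. Hence $R(j,n):=\rho^{-n}r(j,n)\le2^{n+1}$. For $n\ge0$,
\[R(j,n+1)-R(j,n)=\sum_{j'\geq 1,\,i\ge0}\K(j,1;j',1+i)\,\rho^i\,R(j',n+1+i)=:\mathcal HR(j,n).\]
The operator $\mathcal H$ is non-negative and commutes with the shift in $n$. It maps the function $2^n$ to a function at most $2\gamma\cdot 2^n$. So the $k$-th difference of $R$ in $n$ is $\mathcal H^kR$, and Newton's formula gives
\[R(j,n)=\sum_{k\ge0}\binom nk b_k(j),\qquad b_0(j)\ge1,\quad0\le b_k(j)\le2(2\gamma)^k .\]
If $1\le k\le\sqrt\gamma\,(n+1)$, then $\binom n{k-1}\le2\sqrt\gamma\binom nk$. For larger $k$, we have $\binom n{k-1}\le\binom{n+1}k\le(e/\sqrt\gamma)^k$. Therefore
\[0\le R(j,n+1)-R(j,n)=\sum_{k\ge1}\binom n{k-1}b_k(j)\le2\sqrt\gamma\,R(j,n)+2\sum_{k\ge1}(2e\sqrt\gamma)^k.\]
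As $R\ge1$, this is $O(\sqrt\gamma)R(j,n)$, which proves the first estimate.

By Proposition \ref{prop:signal}(ii), for $n\ge1$,
\[\eps\,r(j+1,n)\le r(j,n)-\rho\,r(j,n-1)=O(\sqrt\gamma)\,r(j,n).\]
So $r(j+1,n)\le\theta\,r(j,n)$. This also holds for $n=0$, since $1\le r(j,0)\le2$. The second estimate follows.
\end{proof}

\begin{lemma}[Gates]\label{lem:gate}
For all functions $f,f'$ of finite seminorm,
\begin{align}
|B[f,f'](j,y)|&=O(\kappa)\,(6\eps)^{j-1}\min(\|f\|_y,\|f'\|_y),\label{eq:G1}\\
B[f,f'](1,y)&=\kappa\,\big(f(1,y)\boxplus f'(1,y)\big)+o(\kappa)\,(\|f\|_y+\|f'\|_y).\label{eq:G2}
\end{align}
For the balanced shape $\mathsf b(y)=(1,1,o,0,y)$, we have $\Lambda_{\mathsf b(y)}(1,y)>0$ and
\begin{equation}\label{eq:G3}
\Lambda_{\mathsf b(y)}f=\eps\gamma\,\big(f(1,y)+o(\|f\|_y)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L(j,y;j',y')=\sum_{\mathsf b}\Gamma(j,y;\mathsf b)\Lambda_{\mathsf b}(j',y')$. This is $2\eps$ times the total weight of the paths from $(1,0,o,j,y)$ to $(0,0,p,j',y')$ that visit a balanced shape, and leave the last one by a free arrival. It vanishes unless $y'\ge y$.

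Call a step \emph{light} if it is an arrival of $g^{-\sigma,-\tau}$, $p^\sigma$ or $q^\tau$, for the current label. A path as above has at least $N=1+j+j'$ light steps. One stores an item of the second gate class, $j$ remove the items of $o$, and $j'$ store items of $p$. The path also has at least two other steps, which remove gate items. The paths of length $n$ with at least $N$ light steps weigh at most $2^n(3\eps)^N\gamma^{n-N}$ in total. Summing over $n\ge N+2$ gives
\begin{equation}\label{eq:L}
\sum_{y'}\mathcal L(j,y;j',y')=O(\kappa)\,(6\eps)^{j+j'-2}.
\end{equation}
As $|B[f,f']|\le\min(\mathcal L|f|,\mathcal L|f'|)$ and $\eps\theta=o(1)$, this proves \eqref{eq:G1}.

Let $j=j'=1$. The paths of length at least $6$ contribute $O(\gamma\kappa)$. A path of length $5$ consists of the following steps:
\begin{enumerate}
\item the second gate class is stored (weight $\eps$);
\item a free item arrives (weight $\alpha$);
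\item the item of $o$ is removed (weight $2\eps$);
\item an item of $p$ is stored (weight $\eps$);
\item the last gate item is removed (weight $\alpha+2\eps$).
\end{enumerate}
The only possible orders are $12345$ and $31245$. Hence $\mathcal L(1,y;1,y)=(1+o(1))\kappa$. With \eqref{eq:L}, we also get
\[\sum_{(j',y')\ne(1,y)}\mathcal L(1,y;j',y')\,\theta^{j'-1}=o(\kappa).\]
Now replace $\Lambda_{\mathsf b}f$ by $\Lambda_{\mathsf b}(1,y)f(1,y)$ in \eqref{eq:B}, and likewise for $f'$. Since $\boxplus$ is homogeneous and Lipschitz, \eqref{eq:G2} follows.

A path counted in $\Lambda_{\mathsf b(y)}(j',y')$ has at least $j'$ light steps and one other step. Those of length $2$ consist of steps (4) and (5), and weigh $\eps(\alpha+2\eps)$. The same count gives \eqref{eq:G3}.
\end{proof}

\begin{lemma}[Wires]\label{lem:wire}
Let a wire have signal $f$ and feed $u$.
\begin{enumerate}
\item[(i)] If it is plain, then $\|f\|_y\le2\|u\|_y$ and $f(1,y)=u(1,y)+o(\|u\|_y)$.
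\item[(ii)] Suppose it is a drain with set $\{i\}$, and let $y^0=y-y_i\e_i$. Then $\|f\|_{y^0}\le2\|u\|_{y^0}$. If moreover $\|u\|_{y^0}=O(M)$ and $\|u\|_y=o(\eps M)$ for some $M>0$, then
\[\|f\|_y=O(\eps M),\qquad f(1,y)=\eps\,u(1,y-\e_i)\mathbf 1_{\{y_i\ge1\}}+o(\eps M).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from \eqref{eq:signal} and $\|\K_pf\|_y=o(\|f\|_y)$.

For a drain, $\|\mathcal D_pf\|_y\le\|\mathcal D_pf\|_{y^0}\le\eps\|f\|_{y^0}$. This gives first $\|f\|_{y^0}\le2\|u\|_{y^0}$, and then $\|f\|_y\le2\|u\|_y+2\eps\|f\|_{y^0}=O(\eps M)$. So by \eqref{eq:signal}, $f(1,y)=\eps f(1,y-\e_i)\mathbf 1_{\{y_i\ge1\}}+o(\eps M)$. If $y_i\geq1$, the same equation gives $f(1,y-\e_i)=u(1,y-\e_i)+o(M)$.
\end{proof}

\subsection{Simulating a lattice recursion}\label{sec:sim}
Fix a lattice recursion of dimension $d$. Write $y=(t,z)$, with $t=y_0$ and $z\in\N^d$. By Lemma \ref{lem:source}, a source can carry any rational multiple of either of the functions
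\[S^0(j,y)=r(j,t),\qquad S(j,y)=r(j,|z|).\]
We now denote a wire and its signal by the same letter, and specify a circuit by listing the feeds, with the symbol $\leftarrow$. Each term $B[\cdot,\cdot]$ is a gate, and an integer coefficient means a repeated gate. Each occurrence of a multiple of $S^0$ or $S$ is a new source.

The circuit will compute $\varphi(z)$ at the point $(|z|,z)$, with signals of size about $r_{|z|}$. Each gate weakens a signal by a factor $\kappa$. But a drain fetches a signal from the previous level, where it is $1/\rho$ times larger, and $\rho$ has been chosen so that the two effects balance. The redundant counter $t$ ensures that the level fetched is exactly the previous one. Saturation then removes the errors, including those due to arrivals of counter items.

For $a\in\Sigma$, let $\chi_a(z)=\mathbf 1_{\{\varphi(z)=a\}}$, which is $0$ outside $\N^d$. For $\mathbf a\in(\Sigma\cup\{\#\})^d$, define an affine form in the variables $(\zeta_{a,i})_{a\in\Sigma,\,1\le i\le d}$ by
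\[\Psi_{\mathbf a}(\zeta)=2+4\Big(\sum_{i=1}^d\zeta_{a_i,i}-d\Big)=:m^{\mathbf a}_0+\sum_{a,i}m^{\mathbf a}_{a,i}\zeta_{a,i},\qquad\text{where }\zeta_{\#,i}=1-\sum_{a\in\Sigma}\zeta_{a,i}.\]
Its coefficients are integers. At the point $\zeta_{a,i}=\chi_a(z-\e_i)$, it equals $2$ if $\mathbf a=(\varphi(z-\e_i))_{i}$, and is at most $-2$ otherwise.

The circuit has drains $Y_a$ with set $\{0\}$, drains $Z_{a,i}$ with set $\{i\}$, and plain wires $N_{\mathbf a}$ and $C_a$. Their feeds are
\begin{align*}
Y_a&\leftarrow B[C_a,S],\\
Z_{a,i}&\leftarrow B[Y_a,\eps\kappa\rho^{-1}S^0],\\
N_{\mathbf a}&\leftarrow B\big[m_0^{\mathbf a}\kappa^{-2}S^0,|m_0^{\mathbf a}|\kappa^{-2}S^0\big]+\sum_{a,i}|m^{\mathbf a}_{a,i}|\,B\big[Z_{a,i},\operatorname{sgn}(m^{\mathbf a}_{a,i})\kappa^{-2}S^0\big],\\
C_a&\leftarrow\sum_{\mathbf a:\,\Phi(\mathbf a)=a}\Big(B\big[N_{\mathbf a},\tfrac1{2\kappa}S^0\big]+B\big[\tfrac1{2\kappa}S^0,\tfrac1{2\kappa}S^0\big]\Big).
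\end{align*}

\begin{proposition}\label{prop:sim}
In any circuit that contains these wires with these feeds, $\|C_a\|_y=O(r_t)$ for all $y=(t,z)$. Moreover, if $t=|z|$, then
\[C_a(1,y)=r_t\,\big(\chi_a(z)+o(1)\big).\]
\end{proposition}

\begin{proof}
Every gate above has a source among its inputs. So \eqref{eq:G1} and Lemma \ref{lem:wire} give, for all $y=(t,z)$,
\begin{equation}\label{eq:apriori}
\|C_a\|_y=O(r_t),\qquad\|N_{\mathbf a}\|_y=O(r_t/\kappa),\qquad\|Y_a\|_y=O(\kappa\,r_{|z|}).
\end{equation}
Put $\tilde\chi_a(z)=C_a(1,(|z|,z))/r_{|z|}$. Fix $z$, and let $n=|z|$ and $y=(n,z)$. Set $\zeta_{a,i}=\tilde\chi_a(z-\e_i)\boxplus1$ if $z_i\ge1$, and $\zeta_{a,i}=0$ otherwise.

\emph{Step I: the wire $Y_a$.} Suppose that $z_i\ge1$, and let $y'=(n,z-\e_i)$. We apply Lemma \ref{lem:wire}(ii) at $y'$ with $M=\kappa r_{n-1}$. Let $u$ be the feed of $Y_a$. Using the input $S$ in \eqref{eq:G1}, we get $\|u\|_{(0,z-\e_i)}=O(M)$. Using the input $C_a$, we get $\|u\|_{y'}=O(\kappa r_n)=o(\eps M)$. By \eqref{eq:G2}, $u(1,(n-1,z-\e_i))=M(\zeta_{a,i}+o(1))$. Hence
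\[\|Y_a\|_{y'}=O(\eps\kappa r_{n-1}),\qquad Y_a(1,y')=\eps\kappa r_{n-1}(\zeta_{a,i}+o(1)).\]

\emph{Step II: the wire $Z_{a,i}$.} We apply Lemma \ref{lem:wire}(ii) at $y$ with $M=\eps\kappa^2\rho^{-1}r_n$, so that $\eps M=\kappa^{-2}r_n$. Let $u$ be the feed of $Z_{a,i}$. Using the source in \eqref{eq:G1}, we get $\|u\|_{y^0}=O(M)$. Using $Y_a$ and \eqref{eq:apriori}, we get $\|u\|_y=O(\kappa^2r_n)=o(\eps M)$. If $z_i\ge1$, the value and the seminorm of the source at $y'$ both equal $\eps\kappa r_{n-1}(1+o(1))$. So Step I and \eqref{eq:G2} give $u(1,y')=M(\zeta_{a,i}+o(1))$. Whether or not $z_i\ge1$, we obtain
\[\|Z_{a,i}\|_y=O(\kappa^{-2}r_n),\qquad Z_{a,i}(1,y)=\kappa^{-2}r_n(\zeta_{a,i}+o(1)).\]

\emph{Step III: the plain wires.} By \eqref{eq:G2} and Lemma \ref{lem:wire}(i), we get $N_{\mathbf a}(1,y)=\kappa^{-1}r_n(\Psi_{\mathbf a}(\zeta)+o(1))$, and then
\begin{equation}\label{eq:rec}
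\tilde\chi_a(z)=\sum_{\mathbf a:\,\Phi(\mathbf a)=a}\Big(\big(\Psi_{\mathbf a}(\zeta)\boxplus\tfrac12\big)+\tfrac12\Big)+o(1).
\end{equation}

No induction has been used so far, so the error term in \eqref{eq:rec} is uniform in $z$. Take $\gamma$ so small that it is at most $1/(4d|\Sigma|)$ in absolute value. We show by induction on $|z|$ that the sum in \eqref{eq:rec} is exactly $\chi_a(z)$. By the induction hypothesis, each $\zeta_{a,i}$ is within $1/(4d|\Sigma|)$ of $\chi_a(z-\e_i)$. So each $\Psi_{\mathbf a}(\zeta)$ is within $1$ of its exact value. Thus $\Psi_{\mathbf a}(\zeta)\boxplus\frac12$ equals $\frac12$ for $\mathbf a=(\varphi(z-\e_i))_i$, and $-\frac12$ for every other $\mathbf a$, as required.
\end{proof}

\subsection{Concluding the proofs}\label{sec:end}
To \emph{read} a wire $J$, we add two new plain wires $J',J''$ and the gate $h=(J'';J,J')$. The signal of $J'$ is zero, since its feed is zero. The fork is
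\[\ell^+=\{U_1,h^{-,-}\},\qquad\ell^-=\{U_1,h^{+,+}\}.\]
By Proposition \ref{prop:policy}, no other matching can be optimal in $\x^\star+y$. The matching $\ell^\sigma$ leaves the state $[\mathsf b(y)^-,\sigma,\sigma]$. So by \eqref{eq:Lambda}, the set of optimal matchings in $\x^\star+y$ is
\begin{equation}\label{eq:read}
\{\ell^+\}\text{ if }\Lambda_{\mathsf b(y)}J>0,\qquad\{\ell^-\}\text{ if }\Lambda_{\mathsf b(y)}J<0,\qquad\{\ell^+,\ell^-\}\text{ if }\Lambda_{\mathsf b(y)}J=0.
\end{equation}

Given disjoint sets $\Sigma_+,\Sigma_-\subset\Sigma$, we add to the circuit of Section \ref{sec:sim} the plain wire
\[P\leftarrow\sum_{a\in\Sigma_+}B[C_a,S^0]+\sum_{a\in\Sigma_-}B[C_a,-S^0].\]
Let $\omega(y)=\pm1$ if $t=|z|$ and $\varphi(z)\in\Sigma_\pm$, and let $\omega(y)=0$ for all other $y$. By Proposition \ref{prop:sim} and Lemmas \ref{lem:gate} and \ref{lem:wire},
\begin{equation}\label{eq:P}
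\|P\|_y=O(\kappa r_t)\ \text{ for all }y,\qquad P(1,y)=\kappa r_t(\omega(y)+o(1))\ \text{ if }t=|z|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Take $\Sigma_-=\Sigma\setminus\Sigma_+$, and read $P$. For $y=(|z|,z)$, \eqref{eq:G3} and \eqref{eq:P} show that $\Lambda_{\mathsf b(y)}P$ has the sign of $\omega(y)$. We conclude by \eqref{eq:read}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Let $\mathcal A\subset\N$ be EXPTIME-complete for inputs in binary. It is decided by a machine that halts on cell $0$ within $n(k)$ steps, where $\log_2 n(k)$ is a polynomial with integer coefficients in the binary length of $k$. By Lemma \ref{lem:TM}, $k\in \mathcal A$ if and only if $\varphi(n(k),n(k),k)\in\Sigma_+$. The corresponding state of Theorem \ref{thm:univ} can be written in polynomial time. The last assertion follows from the time hierarchy theorem.
\end{proof}

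For the two remaining theorems, a single decision must detect whether $\omega$ is non-zero anywhere. This requires an exact tie when $\omega$ vanishes, which estimates alone cannot give. We obtain it by subtracting two gates that act identically on small signals.

\begin{proposition}\label{prop:detect}
The circuit can be extended by a wire $J$, which is read, so that the following holds. Let $y^\star\in\N^{d+1}$, and let $\mathcal Y$ be the set of vectors obtained from $y^\star$ by adding counter items of positive weight. Then:
\begin{enumerate}
\item[(i)] if $\omega\ge0$ on $\mathcal Y$, then $\Lambda_{\mathsf b(y^\star)}J\ge0$, and the inequality is strict if $\omega$ takes the value $1$ on $\mathcal Y$;
\item[(ii)] if $\omega\le0$ on $\mathcal Y$, then $\Lambda_{\mathsf b(y^\star)}J\le0$, and the inequality is strict if $\omega$ takes the value $-1$ on $\mathcal Y$.
\end{enumerate}
\end{proposition}

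\begin{proof}
We add the five plain wires
\begin{align*}
T_\pm&\leftarrow2B[P,\pm\kappa S],\\
H_\nu&\leftarrow B[\nu\kappa S,\nu\kappa S]+B[\nu\kappa S^0,\nu\kappa S^0],\qquad\nu\in\{\tfrac12,2\},\\
J&\leftarrow B[H_2,T_+]+B[H_{1/2},T_-].
\end{align*}
Each of $T_+,T_-,H_{1/2},H_2$ is the output of two gates and an input of one. By Proposition \ref{prop:signal}(iii), these four wires have the same kernel $\K$. Their signals are therefore the images of their feeds by the same non-negative kernel $\mathcal R=\sum_{n\ge0}\K^n$. In particular $T_-=-T_+$. By Proposition \ref{prop:signal}(i) and the definition of $B$, none of the kernels used below leaves $\mathcal Y$.

\emph{Step I: a positivity criterion.} Suppose that a bounded function $u$ satisfies
\begin{equation}\label{eq:crit}
u(1,y)\ge\sum_{j\ge2}(2/\gamma)^{j-1}|u(j,y)|\qquad\text{for all }y\in\mathcal Y.
\end{equation}
Then $\mathcal Ru\ge0$ on $\N^*\times\mathcal Y$. Indeed, $\mathcal R\ge\mathcal R\K^{j-1}$, so Proposition \ref{prop:signal}(ii) gives $\mathcal R(\cdot\,;j,y)\le(2/\gamma)^{j-1}\mathcal R(\cdot\,;1,y)$.

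\emph{Step II: exact inequalities.} Put $M(y)=\kappa^2(r_t+r_{|z|})$. By \eqref{eq:G1}, the feeds of the four wires are $O(M(y))(6\eps)^{j-1}$ at $(j,y)$. So for each of them, the right-hand side of \eqref{eq:crit} is $o(M(y))$. By \eqref{eq:G2} and \eqref{eq:P}, for all $y$,
\begin{equation}\label{eq:feeds}
u_{H_\nu}(1,y)=M(y)(\nu+o(1)),\qquad u_{T_+}(1,y)=M(y)(\omega(y)+o(1)).
\end{equation}
For $t\ne|z|$, the second estimate comes instead from \eqref{eq:G1}, which bounds the feed by $O(\kappa^2\min(r_t,r_{|z|}))=o(M(y))$.

Suppose that $\omega\ge0$ on $\mathcal Y$. Then \eqref{eq:crit} holds for $u_{H_2}\pm u_{T_+}$, for $u_{H_{1/2}}$, and for $u_{H_{1/2}}+u_{T_+}$. So, on all of $\N^*\times\mathcal Y$,
\[|T_+|\le H_2,\qquad H_{1/2}\ge0,\qquad T_+\ge-H_{1/2}.\]

\emph{Step III: the sign of $J$.} These inequalities are preserved by each $\Lambda_{\mathsf b}$ whose counter vector lies in $\mathcal Y$. By \eqref{eq:B}, the feed of $J$ on $\N^*\times\mathcal Y$ is therefore
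\[u_J=\sum_{\mathsf b}\Gamma(\cdot\,;\mathsf b)\,\big(\Lambda_{\mathsf b}T_+-\Lambda_{\mathsf b}H_{1/2}\big)^+\ge0 .\]
Hence $J=\sum_n\K_J^nu_J\ge0$ on $\N^*\times\mathcal Y$, and $\Lambda_{\mathsf b(y^\star)}J\ge0$.

Suppose in addition that $\omega(y)=1$ for some $y\in\mathcal Y$. By \eqref{eq:feeds}, Lemma \ref{lem:wire}(i) and \eqref{eq:G2},
\[u_J(1,y)=\kappa M(y)\big(1-\tfrac12+o(1)\big)>0.\]
By Proposition \ref{prop:signal}(ii), some power of $\K_J$ leads from $(1,y^\star)$ to $(1,y)$ with positive weight. So $J(1,y^\star)>0$. Since $\Lambda_{\mathsf b(y^\star)}(1,y^\star)>0$, we get $\Lambda_{\mathsf b(y^\star)}J>0$. This proves (i), and (ii) is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal T$ treat the input mark as a blank, and take the recursion of Lemma \ref{lem:TM}. Apply Proposition \ref{prop:detect} with all weights positive and $y^\star=0$, so that $\mathcal Y=\N^4$. The function $\omega$ takes the value $1$ if and only if $\mathcal T$ accepts, and the value $-1$ if and only if it rejects. If $\mathcal T$ does not halt, both assertions of the proposition apply, so $\Lambda_{\mathsf b(0)}J=0$. The three cases now follow from \eqref{eq:read}. The circuit and a suitable $\gamma$ are computable from $\mathcal T$, and the model is regular.

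For a machine that rejects whenever it halts, $\ell^+$ is optimal if and only if the machine does not halt. Since non-optimality is an r.e.\ property, optimality is co-r.e.-complete. Finally, an algorithm returning an optimal matching would separate the machines that accept on the blank tape from those that reject. This is impossible, because these two sets are recursively inseparable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take a machine that accepts the elements of $\mathcal A_+$, rejects those of $\mathcal A_-$, and does not halt on other inputs. Use the recursion of Lemma \ref{lem:TM}, with $w(K_1)=w(K_2)=\eps/2$, $w(K_3)=0$ and $K=K_3$. For $y^\star=(0,0,0,k)$, we have $\mathcal Y=\{y:y_3=k\}$. On this set, $\omega$ takes the value $\pm1$ if and only if $k\in \mathcal A_\pm$. We conclude by Proposition \ref{prop:detect} and \eqref{eq:read}.

For any decision rule that is optimal in all states, the set of $k$ for which it chooses $\ell^+$ in $\x^\star+k\e_K$ contains $\mathcal A_+$ and is disjoint from $\mathcal A_-$. If $\mathcal A_+$ and $\mathcal A_-$ are recursively inseparable, this set is not computable.
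\end{proof}

\end{document}
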